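# Sensor Placements that Meet the Quota at Nearly Optimal Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensor network must reach a required sensing quality while spending little on communication. For $(r,\gamma)$-local submodular sensing quality, Krause, Guestrin, Gupta and Kleinberg obtain an $\Omega(\gamma)$ fraction of the quota at $O(r\dim)$ times the optimal cost, where $\dim$ is the doubling dimension of the network. We give a deterministic polynomial-time algorithm that obtains a $1-\varepsilon$ fraction at $O((1/\gamma+\log(1/\varepsilon))\log(2+r))$ times the optimal cost, on every graph. For integer-valued objectives it meets the quota in full, with a ratio independent of the size of the network, its dimension and the quota. We also prove an unconditional lower bound in the value oracle model. For all $r\ge4$, $\gamma$ and $\varepsilon$, the first ratio is optimal up to a factor $O(\log\log r)$, even on trees. A variant with running time $n^{O(\log^2 r)}$ is optimal up to a constant factor.

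**Keywords:** sensor placement, communication cost, submodular cover, locality, approximation algorithms

## 1 Introduction

A wireless sensor network is often built to a specification. Its measurements must be informative enough to predict, say, the temperature throughout a building. Among the placements that reach this quota, we want one that is cheap to connect.

Krause et al. (2010) model sensing quality by a monotone submodular function that is $(r,\gamma)$-local: sensors keep a $\gamma$ fraction of their value whatever is placed at distance $r$ or more from them. Suppose that some tree of cost $\ell^*$ has quality $Q$. Their main theorem says that the pSPIEL algorithm finds a tree of cost $O(r\dim)\,\ell^*$ and expected quality $\Omega(\gamma)Q$. This placement may fall far short of the specification. Running the algorithm again on the shortfall is problematic, because the residual objective need not be local.

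Algorithms for general submodular functions do reach the quota, but their ratios grow with the deployment. The best of them, due to Belgi and Nutov (2026), reaches $(1-\varepsilon)Q$ with cost ratio $O(\log n\log(1/\varepsilon))$ on $n$ locations. It reaches an integer quota with ratio $O(\log^2Q)$.

We show that locality removes this growth, and we determine the remaining price almost exactly. The contributions are:

- An algorithm that reaches $(1-\varepsilon)Q$ with cost ratio $O((1/\gamma+\log(1/\varepsilon))\log(2+r))$. This implies the guarantee of pSPIEL with $r\dim$ replaced by $\log(2+r)$.
- For integer-valued objectives, the full quota with ratio $O((1/\gamma+\log(2+rM))\log(2+r))$, where $M$ is the largest value of a single sensor.
- A lower bound of $\Omega((1/\gamma+\log(1/\varepsilon))\log r/\log\log r)$ on the ratio attainable with polynomially many queries, and a slower algorithm that matches it.

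## 2 Problem statement

The communication graph $G=(V,E)$ is connected and undirected, with $n$ vertices and shortest path metric $d$. The sensing quality $F:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, with $F(\emptyset)=0$. We identify a tree or walk with its vertex set when applying $F$, and write $F(B\mid A)=F(A\cup B)-F(A)$. Given a quota $Q>0$, the *covering problem* is

$$\min\{c(T): T\text{ is a tree in }G,\ F(T)\ge Q\}.$$

In the rooted version, $T$ must also contain a given base station.

### 2.1 What is locality?

We use the definition of Krause et al. (2010). For $r>0$ and $0<\gamma\le1$, the function $F$ is *$(r,\gamma)$-local* if

$$F(B\mid A)\ge\gamma F(B)\qquad\text{whenever } d(A,B)\ge r. \tag{1}$$

### 2.2 What is the cost model?

An edge cost is an expected number of transmissions, so it is at least $1$. Krause et al. use the same normalization in their Proposition 7. Theorem 9 in the Appendix dispenses with it.

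The function $F$ is given by a value oracle. For running times, costs and oracle answers are rationals of polynomial length. The lower bound counts only queries and allows real answers. We write $\log$ for the binary logarithm.

## 3 Problem structure

### 3.1 Residual objectives need not be local

Take two pairs of locations $\{a_1,b_1\}$ and $\{a_2,b_2\}$. Each pair has diameter less than $r$, and the pairs are at distance at least $r$. Let $a_i$ cover the element $i$, and let $b_i$ cover the elements $0$ and $i$. The number of covered elements is $(r,1/2)$-local.

Once $a_1$ and $a_2$ are placed, each $b_i$ has residual value $1$, and so do both together. The residual function is therefore not $(r,\gamma')$-local for any $\gamma'>0$. Our analysis will apply (1) to the original function only.

### 3.2 Two subroutines

We rely on two known results.

**Fact A** (Belgi and Nutov, 2026, Theorem 3(i)). *Let $f$ be monotone submodular with $f(\emptyset)=0$. Given vertices $a,b$, a bound $B\ge d(a,b)$ and an integer $p\ge1$, a deterministic polynomial-time algorithm finds an $a$–$b$ walk of length at most $B$ with the following property. Its value is at least $f(Y)/O(\log(1+p))$ for every set $Y$ of at most $p$ vertices lying on such a walk.*

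**Fact B** (Johnson et al., 2000; Garg, 2005). *For polynomially bounded nonnegative integer vertex prizes, the cheapest rooted tree that collects a given total prize has a deterministic polynomial-time $2$-approximation.*

Fact B gives a procedure $\mathrm{Collect}(B,q)$ for arbitrary nonnegative rational prizes. It returns a rooted tree of cost at most $2B$ and prize at least $q/2$, or it *fails*. It fails only if no rooted tree of cost at most $B$ has prize at least $q$.

To implement it on $n'$ vertices, cap the prizes at $q$ and round them down to multiples of $q/(2n')$. A tree of prize at least $q$ retains at least $q/2$. Apply Fact B with quota $q/2$, and fail unless it gives a tree of cost at most $2B$.

## 4 Approximation algorithm

The algorithm learns where the optimal tree lies from its own unsuccessful attempts. It keeps a score for every location, and each attempt has four steps.

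1. Build a *backbone* that passes close to all locations of positive score. If it is too expensive, lower some scores and restart.
2. Grow the backbone by nearby short walks while they remove a sufficient share of the deficit.
3. List short walks greedily over the whole graph. Their marginal gains form a modular lower bound on the residual quality.
4. Collect these gains with $O(1/\gamma)$ trees. If this stalls before the quota is met, an $\Omega(\gamma)$ share of the collected gain lies close to the optimal tree. Raise the scores of the collected locations and restart.

A restart discards every edge, so only the last attempt is paid for. The greedy labels in Step 3 follow Khuller et al. (2014). The scores, connection prices and perceptron analysis are adapted from the treatment of additive quotas by Belgi and Nutov (2026, Section 2.2). Lemma 6 is what makes these ideas work under condition (1).

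**Theorem 1.** *Let $F$ be $(r,\gamma)$-local, monotone and submodular. Suppose that a tree $T^*$ of cost $\ell^*$ contains a set $A^*$ with $F(A^*)\ge Q$. A deterministic polynomial-time algorithm finds the following trees, in both the rooted and the unrooted version.*

*(a) For any $0<\varepsilon\le1/2$, a tree $T$ with $F(T)\ge(1-\varepsilon)Q$ and*
$$c(T)=O\Big(\Big(\frac1\gamma+\log\frac1\varepsilon\Big)\log(2+r)\Big)\,\ell^*.$$

*(b) If $F$ and $Q$ are integral and $M=\max_vF(\{v\})$, a tree $T$ with $F(T)\ge Q$ and*
$$c(T)=O\Big(\Big(\frac1\gamma+\log(2+rM)\Big)\log(2+r)\Big)\,\ell^*.$$

Cutting the tree from (a) into parts gives the rest of the tradeoff between cost and quality.

**Corollary 2.** *In the unrooted version, for any $0<\beta\le1/2$ we can find a tree of quality at least $\beta Q$ and cost $O(\beta\gamma^{-1}\log(2+r))\,\ell^*$.*

The choice $\beta=\gamma/2$ gives the quality guarantee of pSPIEL, deterministically, at cost $O(\log(2+r))\,\ell^*$. The following subsections specify the algorithm. All proofs are in the Appendix.

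### 4.1 Pieces and short walks

Set $\varepsilon=0$ in case (b). Solutions with one vertex can be checked directly, so assume $\ell^*>0$. We try all values of $|A^*|$, all roots $s$ (unless one is prescribed), and a doubling sequence of budgets $\ell$. We keep the cheapest output of the required quality. In the analysis, $s\in T^*$ and $\ell^*\le\ell\le2\ell^*$.

The ball of radius $\ell$ around $s$ contains $T^*$. If $\gamma<1/n$, we return a shortest path tree on this ball, which costs at most $n\ell<\ell/\gamma$. If $r>3\ell$, we replace $G$ by the subgraph induced by the ball and set $r=3\ell$. This subgraph has diameter at most $2\ell$, so (1) holds trivially. Hence we may assume $\gamma\ge1/n$ and $r\le3\ell$. Put

$$k=6\ell/r,\qquad p=\lceil r|A^*|/\ell\rceil .$$

**Lemma 3.** *The set $A^*$ can be partitioned into at most $k$ pieces. Each piece $P$ has at most $p$ vertices and lies on a walk of length at most $r$ that starts at a vertex $v_P\in P$.*

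The algorithm does not know the pieces, but it can compete with them.

**Lemma 4.** *Given $X\subseteq V$ and $v\in V$, we can compute a walk $\mathrm{Walk}(X,v)$ from $v$, of length at most $2r$, such that*
$$F(\mathrm{Walk}(X,v)\mid X)\ge F(P\mid X)/\alpha\quad\text{for every piece }P\text{ with }v_P=v.$$
*The factor $\alpha\ge1$ can be (a) $O(\log(1+p))$ in polynomial time, or (b) $1+\lceil\log_bp\rceil$ with an additional factor $n^{O(b\lceil\log_bp\rceil)}$ in the running time, for any integer $b\ge2$.*

Theorem 1 uses option (a). For the analysis, let $Z$ be the set of vertices within distance $3r$ of a vertex of $T^*$.

### 4.2 Step 1: building the backbone

The score vector $x\in\mathbb R^V$ is initially zero. Let $H=\{v:x_v>0\}$. Choose a maximal set $U\subseteq H\cup\{s\}$ that contains $s$ and has pairwise distances at least $12r$.

Compute a minimum spanning tree of $(U,d)$, root it at $s$, and let $C$ be its cost. The *price* $\pi_v$ of $v\in U\setminus\{s\}$ is the length of its parent edge. All other prices are zero.

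**Lemma 5.** *The prices satisfy $\pi(Z)\le4\ell$.*

If $C>128\ell/\gamma$, add $u=-\pi/C$ to $x$ and restart. Otherwise expand the spanning tree into shortest paths of $G$, and let $S$ be the resulting vertex set. Every vertex of $H$ is within distance $12r$ of $S$.

### 4.3 Step 2: growing the backbone

Let $D=Q-F(S)$ denote the current deficit. Whenever $D\le\varepsilon Q$, return a spanning tree of the current subgraph. Otherwise look for a vertex $v$ with

$$d(v,S)\le16r\qquad\text{and}\qquad F(\mathrm{Walk}(S,v)\mid S)\ge\frac{D}{2\alpha k}.$$

If there is one, add this walk and a shortest path from $S$ to $v$, update $S$ and $D$, and repeat. If there is none, freeze $S$ and $D>0$ and go to Step 3.

### 4.4 Step 3: a modular lower bound

Put $\tau=\gamma D/(4\alpha k)$ and $X_0=S$. For $j=1,2,\dots$, look for a vertex $a_j\in V$ such that $W_j=\mathrm{Walk}(X_{j-1},a_j)$ has gain

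$$w_j=F(W_j\mid X_{j-1})\ge\tau,$$

and set $X_j=X_{j-1}\cup W_j$. Stop when there is no such vertex. These walks are only listed, and none is bought yet. Write $w(I)=\sum_{j\in I}w_j$.

**Lemma 6.** *(i) Every index set $I$ satisfies $F(\bigcup_{j\in I}W_j\mid S)\ge w(I)$.*

*(ii) There is a set $J^*$ of at most $\lceil\alpha k\rceil$ indices such that $w(J^*)\ge\gamma D/4$ and $a_j\in Z\setminus H$ for all $j\in J^*$.*

### 4.5 Step 4: finishing or restarting

Form a graph $G'$ from $G$ by attaching, for each $j$, a new leaf of prize $w_j$ to $a_j$ with an edge of cost $2r$. The original vertices have prize zero, and the root is $s$.

Start with $I=\emptyset$. While $w(I)<D$, call $\mathrm{Collect}(61\alpha\ell,\gamma D/8)$ on $G'$, with the prizes of $I$ set to zero.

- If it returns a tree, keep the tree and add the indices of its prize leaves to $I$.
- If it fails, add $u$ to $x$ and restart, where $u_v=0$ for $v\in H$ and
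$$u_v=\frac1D\sum_{j\in I:\ a_j=v}w_j\qquad\text{for }v\notin H.$$

When $w(I)\ge D$, replace each pendant edge in the kept trees by its walk $W_j$. Take the union with the subgraph from Step 2, and return a spanning tree.

**Lemma 7.** *With the correct guesses, there are at most $1024n/\gamma^2$ restarts.*

We abandon any guess that exceeds this limit.

## 5 Limits on efficient algorithms

Both terms in Theorem 1(a) are necessary, and each must be multiplied by almost $\log r$.

**Theorem 8.** *Let $r\ge4$, $0<\gamma\le1$, $0<\varepsilon\le1/2$ and $t,\rho\ge1$. Consider a randomized algorithm that makes at most $n^t$ value queries. Suppose that, on every feasible $(r,\gamma)$-local instance in which $G$ is a tree, it returns with probability at least $1/2$ a tree of quality at least $(1-\varepsilon)Q$ and cost at most $\rho$ times the optimum for quota $Q$. Then*

$$\rho=\Omega\left(\Big(\frac1\gamma+\log\frac1\varepsilon\Big)\Big(1+\frac{\log r}{\log(t\log r)}\Big)\right),$$

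*with an absolute implied constant. For $t\ge\log^2r$, a ratio of this order is attained deterministically on all graphs, in time $n^{O(t)}$ times a polynomial in the input size.*

For constant $t$, the gap to Theorem 1(a) is $O(\log\log r)$, uniformly in $\gamma$ and $\varepsilon$.

## 6 Related work

### 6.1 Placement with local objectives

The closest result is Theorem 1 of Krause et al. (2010), which uses padded decompositions and a modular approximation graph. We also reduce to a modular problem, but we use no decomposition.

For a single objective, their Theorem 4 states quality $(1-\varepsilon)Q$ at cost $O(r\dim\cdot\gamma^{-1}\log(1/\varepsilon))\,\ell^*$. Its argument applies pSPIEL to truncated and residual functions, whose locality is not guaranteed (Section 3.1). Theorem 1(a) avoids this difficulty. It also replaces $r\dim$ by $\log(2+r)$, and the product of $1/\gamma$ and $\log(1/\varepsilon)$ by their sum.

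Khuller et al. (2014) obtain ratio $O(\log\Delta)$ for partial connected domination with maximum degree $\Delta$. They obtain $O(\log Q)$ for *special submodular* functions on unweighted graphs. These functions are $(3,1)$-local, so Theorem 1(b) gives $O(\log(2+M))$ for them. Xu et al. (2023) study maximization with $h$-hop independent objectives, with a loss linear in $h$.

### 6.2 General submodular objectives

Calinescu and Zelikovsky (2005) gave a polylogarithmic ratio for the covering problem. Chekuri and Pál (2005) gave the quasipolynomial recursive greedy algorithm that we use in Lemma 4(b). Hajiaghayi and Yun (2026) and Belgi and Nutov (2026) recently improved the polynomial-time bounds. Our Theorem 9 contains the $O(\log^2Q)$ bound of the latter as the case without locality. Step 2 is a version of the greedy covering rule of Wolsey (1982).

### 6.3 Lower bounds

Our hard instances use layered trees like those of Halperin and Krauthgamer (2003) and Halperin et al. (2007) for group Steiner tree. At each node we hide a solution by a perturbation in the style of Mirrokni et al. (2008). The additional ingredient is a pair of cost scales, separated at distance $r$, which makes the losses due to $r$ and $\gamma$ multiply.

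## 7 Conclusions

Under locality, a sensing quota can be met to any relative accuracy, and exactly for integer objectives, with a cost ratio that does not grow with the network. In the value oracle model, the ratio in Theorem 1(a) has the optimal dependence on $\gamma$ and $\varepsilon$.

**Future work.** The factor $\log\log r$ remains open for polynomial time. It would also be useful to handle several local objectives at once. We have not optimized constants or running times, and we have not evaluated the algorithm on sensor data.

## APPENDIX

Fix a tour that traverses each edge of $T^*$ twice. Its length is at most $2\ell$.

*Proof of Lemma 3.* Mark the first visit to each vertex of $A^*$. Cut the tour into at most $2\ell/r+1$ intervals of length at most $r$. Split the marks in each interval into as few consecutive runs of size at most $p$ as possible. These runs are the pieces, and $v_P$ is the first vertex of $P$. Their number is at most
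$$2\ell/r+1+|A^*|/p\le3\ell/r+1\le k,$$
since $r\le3\ell$. □

*Proof of Lemma 4.* For (a), apply Fact A to $F(\cdot\mid X)$ with start $v$, bound $r$ and every possible endpoint. Keep the best walk.

For (b), we use the recursive greedy method of Chekuri and Pál (2005). Round all distances up to multiples of $r/p$. A piece, listed in tour order, has rounded length at most $2r$. Repeat its last vertex so that it has exactly $b^\Delta$ hops, where $\Delta=\lceil\log_bp\rceil$.

A call of depth $i$ receives two endpoints, a budget and a set $X$. It seeks a sequence of $b^i$ hops within the budget. At depth $0$ it returns the direct hop, if that fits. At depth $i>0$ it tries every choice of $b-1$ intermediate vertices and every division of the budget into $b$ multiples of $r/p$. For each choice it solves the parts in order, adding each answer to $X$ before the next call. It returns the best concatenation.

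We claim that the answer has gain at least $F(P\mid X)/(i+1)$ for every feasible sequence $P$. This is clear for $i=0$. For $i>0$, take the choice that matches the parts $P_1,\dots,P_b$ of $P$, and let $W$ be its concatenation. Induction and submodularity give
$$i\,F(W\mid X)\ge\sum_jF(P_j\mid X\cup W)\ge F(P\mid X)-F(W\mid X),$$
which proves the claim.

Run the recursion at depth $\Delta$ with start $v$, budget $2r$ and every endpoint. Expand the hops of the best answer into shortest paths. Since $p\le3n$, each call makes $n^{O(b)}$ recursive calls. □

*Proof of Lemma 5.* Let $U'=U\cap Z$, which contains $s$. For each $v\in U'$, choose a vertex $\hat v$ of $T^*$ within distance $3r$. Order $U'$ by the first visits of the tour to these vertices.

For consecutive $v,v'$ we have $12r\le d(v,v')\le d(\hat v,\hat v')+6r$. Hence $d(v,v')\le2d(\hat v,\hat v')$, and the path through $U'$ in this order has length at most $4\ell$.

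Delete the parent edges of $U'\setminus\{s\}$ from the minimum spanning tree. Their total length is $\pi(Z)$. Every remaining component contains a vertex of $U'$, so the path reconnects the tree. Minimality gives $\pi(Z)\le4\ell$. □

*Proof of Lemma 6.* For (i), add the walks of $I$ to $S$ in increasing order. Just before $W_j$ is added, the current set is contained in $X_{j-1}$. The gain is therefore at least $w_j$.

For (ii), let $N$ be the union of the pieces with $d(v_P,S)\le16r$, and let $R=A^*\setminus N$. Step 2 has stopped, so Lemma 4 gives $F(P\mid S)\le D/(2k)$ for every piece in $N$. Thus
$$D\le F(A^*\mid S)\le F(N\mid S)+F(R)\le D/2+F(R),$$
and $F(R)\ge D/2$. Each piece lies within distance $r$ of its first vertex, so $d(R,S)>15r$.

Let $J=\{j:d(W_j,R)<r\}$ and $Y=S\cup\bigcup_{j\notin J}W_j$. Then $d(Y,R)\ge r$, and (1) gives
$$F(R\mid Y)\ge\gamma D/2. \tag{2}$$

Let $X\supseteq Y$ be the last set $X_j$ of Step 3. That step has stopped, so every piece has $F(P\mid X)\le\alpha\tau$. Consequently $F(R\mid X)\le\alpha k\tau=\gamma D/4$.

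Now add the walks of $J$ to $Y$ in increasing order. Just before $W_j$ is added, the current set *contains* $X_{j-1}$. The gain is therefore at most $w_j$, and $F(X\mid Y)\le w(J)$. Together with (2), this yields
$$\gamma D/2\le F(R\mid Y)\le F(X\mid Y)+F(R\mid X)\le w(J)+\gamma D/4.$$

Hence $w(J)\ge\gamma D/4=\alpha k\tau$. Let $J^*=J$ if $|J|\le\lceil\alpha k\rceil$. Otherwise let $J^*$ be any $\lceil\alpha k\rceil$ elements of $J$. Every $w_j$ is at least $\tau$, so $w(J^*)\ge\gamma D/4$ in both cases.

Finally, let $j\in J$. The walk $W_j$ has length at most $2r$, so $d(a_j,R)<3r$ and $a_j\in Z$. Also $d(a_j,S)>12r$, so $a_j\notin H$. □

*Proof of Lemma 7.* Put $\eta=\gamma/16$ and $y=\mathbf 1_Z-\eta\mathbf 1_V$. We show that every update satisfies
$$\|u\|_1\le1,\qquad x\cdot u\le0,\qquad y\cdot u\ge\eta/2. \tag{3}$$

In Step 1, $u$ is nonpositive, is supported on $H$, and has $\|u\|_1=1$. Since $C>8\ell/\eta$, Lemma 5 gives $y\cdot u=\eta-\pi(Z)/C\ge\eta/2$.

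In Step 4, $u$ is nonnegative, vanishes on $H$, and has $\|u\|_1\le w(I)/D<1$. The leaf of each $j\in J^*$ can be joined to $T^*$ in $G'$ at cost at most $5r$. So these leaves lie on a rooted tree of cost at most
$$\ell+5r\lceil\alpha k\rceil\le\ell+10r\alpha k\le61\alpha\ell.$$
Since Collect failed, $w(J^*\setminus I)<\gamma D/8$. Lemma 6(ii) then gives $w(J^*\cap I)>\gamma D/8$. These walks start in $Z\setminus H$, so $u(Z)>2\eta$ and $y\cdot u>\eta$. This proves (3).

We finish with the perceptron argument (Novikoff, 1962). By (3), each update increases $\|x\|_2^2$ by at most $1$. After $m$ updates,
$$m\eta/2\le y\cdot x\le\|y\|_2\|x\|_2\le\sqrt{nm}.$$
Hence $m\le4n/\eta^2=1024n/\gamma^2$. □

These lemmas give a more general form of Theorem 1.

**Theorem 9.** *Allow arbitrary positive edge costs, and assume (1) only for sets $B\subseteq A^*$. Let $\ell^*>0$ and $\bar r=\min\{r,\ell^*\}$. The algorithm attains the qualities in Theorem 1 at cost $O(\alpha(1/\gamma+\Lambda))\,\ell^*$. Here $\Lambda=\log(1/\varepsilon)$ in case (a), and $\Lambda=\log(2+\bar rQ/\ell^*)$ in case (b). It runs in polynomial time with $\alpha=O(\log(2+\bar r|A^*|/\ell^*))$.*

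*Proof.* Locality was used only in (2), where $R\subseteq A^*$. No lemma used a lower bound on edge costs. The radius after the reduction in Section 4.1 is at most $6\bar r$, which gives the bound on $\alpha$.

**The quality.** A tree returned in Step 2 has $D\le\varepsilon Q$. A tree returned in Step 4 has quality at least $F(S)+w(I)\ge Q$, by Lemma 6(i). The union in that step is connected, because the backbone and all kept trees contain $s$.

**The cost.** The backbone costs at most $128\ell/\gamma$. Every successful call in Step 4 increases $w(I)$ by at least $\gamma D/16$. That step therefore costs at most $122\alpha\ell\lceil16/\gamma\rceil$.

Each addition in Step 2 costs at most $18r$ and multiplies the deficit by at most $1-1/(2\alpha k)$. In case (a) there are at most $1+2\alpha k\ln(1/\varepsilon)$ additions. In case (b), at most $1+2\alpha k\ln(1+Q/k)$ additions begin with $D>k$. At most $k$ others follow, because each reduces the integer $D$. Since $rk=6\ell$ and $r\le3\ell$, Step 2 costs $O(\alpha\Lambda\ell)$.

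**The running time.** Each iteration of Step 2 or Step 3 adds a new vertex, so each step has at most $n$ iterations. There are $O(1/\gamma)$ calls to Collect per attempt and $O(n/\gamma^2)$ attempts per guess, with $\gamma\ge1/n$. An update depends on $x$ only through $H$, so the scores have polynomial bit length. □

Every $F$ is $(r,1)$-local when $r$ exceeds the diameter. In the integral case, an inclusion-minimal $A^*$ has at most $Q$ elements. Theorem 9 thus recovers the ratio $O(\log^2(2+Q))$ without locality.

*Proof of Theorem 1.* With edge costs at least $1$ and $\ell^*>0$, we have $|A^*|\le\ell^*+1\le2\ell^*$ and $Q\le M|A^*|$. Substitute these bounds into Theorem 9. □

*Proof of Corollary 2.* Take $T$ from Theorem 1(a) with $\varepsilon=1/2$. Cut a tour of length $2c(T)$ around $T$ into $m=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$ equal intervals. The vertices in each interval lie on a walk of length at most $8\beta c(T)$. By subadditivity, one of these walks has quality at least $Q/(2m)\ge\beta Q$. Return a spanning tree of that walk. □

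*Proof of Theorem 8.* For the upper bound, use Theorem 9 with Lemma 4(b) and $b=\lceil\sqrt t\rceil$. Since $p\le\lceil2r\rceil$ and $t\ge\log^2r$, we have $b\lceil\log_bp\rceil=O(t)$ and $\alpha=O(1+\log r/\log(t\log r))$.

We turn to the lower bound, whose notation is independent of the algorithm.

**The gadget.** For $0<\delta\le1/2$, let $\chi(a)=e^{-a}$ on $[0,\delta]$. Continue it along its tangent, $\chi(a)=e^{-\delta}(1+\delta-a)$, on $[\delta,1]$. For $a\in[0,1]$ and $b,\sigma\ge0$, define
$$\psi_\delta(a,b)=\min\Big\{1,\frac{1-\chi(a)e^{-b}}{1-\delta}\Big\},\qquad \phi_\delta(\sigma)=\min\Big\{1,\frac{1-e^{-\sigma}}{1-\delta}\Big\}.$$

The gradient of $1-\chi(a)e^{-b}$ is nonnegative, is nonincreasing in both variables, and equals $(1,1)$ at the origin. So an increment of this function can only shrink when its starting point grows or its nonnegative step shrinks. Truncation at a constant also preserves monotone submodularity. Hence $\psi_\delta(a,b)$ is monotone submodular whenever the set functions $a$ and $b$ are.

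The gradient bound, together with $\chi(1)\le\delta$ and $\chi(a)\le e^{-a}$, also gives
$$\psi_\delta(1,b)=1,\qquad\psi_\delta(a,b)\le\frac{a+b}{1-\delta}, \tag{4}$$
$$\psi_\delta(a,b)=\phi_\delta(a+b)\quad\text{if }a\le\delta\text{ or }a+b\ge\ln(1/\delta). \tag{5}$$

**The trees.** Let $\lambda=\lceil8(t+2)\log^2r\rceil$, and let $h\ge1$ be the largest integer with $4\lambda^{h-1}\le r$. Then
$$h\le\log r\qquad\text{and}\qquad h=\Omega\big(1+\log r/\log(t\log r)\big).$$
It suffices to construct two random instances, one forcing $\rho=\Omega(h/\gamma)$ and one forcing $\rho=\Omega(h\log(1/\varepsilon))$.

- In Instance I, set $h'=\lceil h/\gamma\rceil$ and $\delta'=1/(4h'+4)$.
- In Instance II, set $h'=0$ and $\delta'=\varepsilon$.

The graph is a tree with leaves at level $0$ and root at level $m=h+h'$. A node at level $i\ge1$ has $\lambda_i$ rows of $\nu_i$ children each. Put $z=h(t+2)$, and let $\nu$ be a sufficiently large integer, chosen after $r,\gamma,\varepsilon,t$. Set
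$$(\lambda_i,\nu_i,\delta_i)=\begin{cases}(\lambda,\ \nu,\ 1/(4h))&1\le i<h,\\ (\lceil z\log\nu/\delta'\rceil,\ \lceil2e/\delta'^2\rceil,\ \delta')&h\le i\le m.\end{cases}$$

In every row, one child is declared *secret*, uniformly and independently. Following secret children from the root gives the *secret tree*. It has $N_i=\prod_{j>i}\lambda_j$ nodes at level $i$.

The edge above a level-$i$ node costs $N_0/N_i=\lambda^i$ for $i<h$. It costs $(h/h')N_0/N_i$ for $h\le i<m$. The secret tree thus has cost $L\le2hN_0$. For large $\nu$, all costs are at least $1$ and $n\le\nu^h$. The subtree of a level-$h$ node has diameter at most $2\sum_{i<h}\lambda^i<r$.

**The objectives.** For a leaf $v$, let $f_v(A)=\bar f_v(A)$ be the indicator of $v\in A$. For a node $v$ at level $i\ge1$, define, with sums over its children,
$$f_v=\psi_{\delta_i}\Big(\frac1{\lambda_i}\sum_{u\text{ secret}}f_u,\ \frac1{\lambda_i}\sum_{u\text{ not secret}}f_u\Big),\qquad \bar f_v=\phi_{\delta_i}(\sigma_v),\quad\sigma_v=\frac1{\lambda_i}\sum_u\bar f_u .$$

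Let $g_i=N_i^{-1}\sum_vf_v$, where $v$ ranges over level $i$. These functions are monotone submodular and vanish on $\emptyset$. By (4), each is at least $1$ on the secret tree, and $g_i\le g_{i-1}/(1-\delta_i)$.

In Instance I, let $F=(1-\gamma)g_m+2\gamma g_{h-1}$. Here $g_m\le2g_{h-1}$, so $F\le2g_{h-1}$. If $d(A,B)\ge r$, no subtree of a level-$(h-1)$ node meets both $A$ and $B$. Therefore
$$F(B\mid A)\ge2\gamma g_{h-1}(B)\ge\gamma F(B).$$

In Instance II, let $F=g_m$. The whole graph has diameter less than $r$, so (1) holds trivially. In both instances take $Q=1$, which the secret tree attains. Define $\bar F$ by the same formulas with $\bar f_v$ in place of $f_v$. It does not depend on the secrets.

**Queries do not reveal the secrets.** Fix a set $A$. Call a level-$i$ node $v$ *bad* if
$$\sigma_v(A)<\ln(1/\delta_i)\qquad\text{and}\qquad\sum_{u\text{ secret child of }v}\bar f_u(A)>\lambda_i\delta_i .$$

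The first condition is deterministic. When it holds, the sum in the second has independent terms in $[0,1]$ and mean $\lambda_i\sigma_v/\nu_i\le\lambda_i/(\delta_i\nu_i)$. The Chernoff bound $\Pr[X\ge a]\le(e\,\mathbb EX/a)^a$ gives
$$\Pr[v\text{ is bad}]\le\Big(\frac{e}{\delta_i^2\nu_i}\Big)^{\lambda_i\delta_i}\le\nu^{-z}.$$
For the last inequality, when $i<h$ the base is at most $\nu^{-1/2}$ and the exponent is at least $2z$. When $i\ge h$ the base is at most $1/2$ and the exponent is at least $z\log\nu$.

If no node is bad, (5) and induction give $f_v(A)=\bar f_v(A)$ for all $v$. Hence $\Pr[F(A)\ne\bar F(A)]\le n\nu^{-z}$.

Fix the algorithm's random choices and run it against $\bar F$, allowing at most $n^t$ queries. Count its output as one more query. These sets do not depend on the secrets. The probability that $F$ and $\bar F$ differ on any of them is at most
$$(n^t+1)n\nu^{-z}\le2\nu^{-h}<1/2.$$
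Otherwise the run against $F$ is identical. The algorithm succeeds with probability at least $1/2$, so some tree of cost at most $\rho L$ has a vertex set $A$ with $\bar F(A)\ge1-\varepsilon$.

**Cheap trees have small value under $\bar F$.** The set $A$ contains a leaf, since $\bar F(A)>0$. Let $\kappa_iN_i>0$ be the number of level-$i$ nodes whose subtree contains a leaf in $A$.

Extend the tree to the root. This adds at most $L$, so the cost is at most $2\rho L\le4\rho hN_0$. The extended tree contains the edge above every non-root node just counted. Hence
$$\sum_{i<h}\kappa_i\le4\rho h,\qquad\sum_{h\le i<m}\kappa_i\le4\rho h'. \tag{6}$$

Let $\mu_i=N_i^{-1}\sum_v\bar f_v(A)$, where $v$ ranges over level $i$. Then $\mu_0=\kappa_0$. At level $i\ge1$, exactly $\kappa_iN_i$ of the values $\sigma_v(A)$ are nonzero, and they sum to $N_i\mu_{i-1}$. Use $1-e^{-\sigma}\le2\sigma/(2+\sigma)$, apply Jensen's inequality, and take reciprocals. This gives
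$$\frac1{\mu_i}\ge(1-\delta_i)\Big(\frac1{\mu_{i-1}}+\frac1{2\kappa_i}\Big).$$

Consequently $1/\mu_j\ge\frac14\sum_{i=0}^j1/\kappa_i$ whenever $\sum_{i=1}^j\delta_i\le1/2$. This condition holds for $j=h-1$ in both instances, and for $j=m$ in Instance I. By (6) and the Cauchy–Schwarz inequality,
$$\mu_{h-1}\le16\rho/h,\qquad\text{and in Instance I also}\qquad\mu_m\le16\rho/h'.$$

In Instance I,
$$\tfrac12\le\bar F(A)\le\mu_m+2\gamma\mu_{h-1}\le48\gamma\rho/h,$$
so $\rho\ge h/(96\gamma)$.

In Instance II, $\bar F(A)=\phi_\varepsilon(\mu_{h-1})\ge1-\varepsilon$. Thus $e^{-\mu_{h-1}}\le2\varepsilon-\varepsilon^2$, and
$$\rho\ge\frac h{16}\ln\frac1{2\varepsilon-\varepsilon^2}=\Omega\big(h\log(1/\varepsilon)\big).$$
Averaging the two bounds proves the theorem. □
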